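# The Dynamic and Stochastic Knapsack Problem with Deadlines: Monotone Decision Rules beyond the Consistency Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper the shape of the optimal decision rules for the dynamic and stochastic knapsack problem is studied. Papastavrou, Rajagopalan and Kleywegt (1996) showed that the optimal reward is concave, and the acceptance thresholds are monotone, if the distribution of the weight given the reward is concave. Their theorem is improved in two ways. First, all of its conclusions are obtained under a strictly weaker condition. For every log-concave joint density, and for rewards that are concave functions of the weight, this gives an exact test: the conclusions hold for all horizons if and only if the one-period reward is concave in the capacity. Second, for long horizons no condition on the shape of the distribution is needed. If the weights are bounded and smoothness and nondegeneracy conditions hold, all the conclusions are valid sufficiently far from the deadline, as long as the capacity per remaining period lies in a compact part of the nondegenerate range. This result also covers integer weights.

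**Keywords:** dynamic programming, stochastic knapsack, concavity, monotone thresholds

## 1 Introduction

The *dynamic and stochastic knapsack* problem is a basic model for selling a limited resource before a deadline. Requests of random weight and reward arrive one at a time, and each is accepted or lost. One expects the seller to be more lenient when there is more capacity or less time. With unequal weights, both expectations can be wrong.

Papastavrou, Rajagopalan and Kleywegt (1996), referred to below as PRK, gave examples of this behavior. Their main structural result (their Theorem 4) excludes it under a *Consistency Condition*: the conditional distribution function of the weight, given the reward, is concave. Several common situations violate this condition:

1. *Published tariffs.* If the fee is a strictly increasing function of the weight, then the reward determines the weight, and the conditional distribution is a step function.
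2. *Loads of a typical size.* The condition requires the density of the weight to be largest near zero.
3. *Group bookings.* Integer weights never have a concave distribution function on $(0,\infty)$.

Structural properties have been studied in related models. Kleywegt and Papastavrou (2001) obtained results analogous to those of PRK in continuous time. Dizdar et al. (2011) used concavity to implement the optimal policy when customers have private information. The failure of monotonicity for group bookings is discussed by Lee and Hersh (1993) and Brumelle and Walczak (2003). We know of no earlier weakening of the Consistency Condition for the model of PRK.

Large instances have also been studied. Lu (2008) considered the fluid limit. Lueker (1998) and Arlotto and Xie (2020) determined the optimal reward over $n$ periods to within $O(\log n)$, under regularity conditions. Arlotto et al. (2026) estimated the first derivative of the value of a reoptimizing heuristic with unit rewards. These results do not decide concavity. When the capacity is proportional to $n$, concavity depends on the sign of a second difference of order $1/n$.

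Three cases are considered here, all with finite mean reward.

In the first case the reward is a function of the weight. A *Tangent Condition* is shown to be sufficient for the dynamic programming operator to preserve concavity. It is also necessary when this function is continuously differentiable and the weight has a continuous positive density on an interval $(0,b)$.

In the second case both quantities are random. The conclusions of PRK are extended to all mixtures of distributions that satisfy the Tangent Condition, a class strictly larger than theirs. For log-concave densities and for concave tariffs, a necessary and sufficient condition follows.

In the third case the horizon is long and the capacity is proportional to it. For bounded weights, under smoothness and nondegeneracy conditions, the second derivative of the optimal reward is determined to leading order and is shown to be negative. No monotonicity or concavity of the distribution is assumed.

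The model is described in Section 2, and Section 3 reduces the question to concavity in the capacity. The three cases are treated in Sections 4, 5 and 6. Section 7 contains concluding remarks. The proofs, with credit for the tools they use, are in the Appendix.

## 2 Model Description

The model and notation are those of PRK. In each period $t=1,\dots,T$ an object arrives with probability $p\in(0,1]$, independently of other periods. Its weight $W$ and reward $R$ are positive, have a known joint distribution with $E[R]<\infty$, and are observed on arrival. An object may be accepted only if it fits, and decisions are final.

Let $EV_t^c$ be the optimal expected reward from period $t$ onward with remaining capacity $c$. It is convenient to count the remaining periods and write $V_n(c)=EV_{T-n+1}^c$. Then $V_0=0$ and $V_{n+1}=BV_n$, where

$$Bv(c)=v(c)+p\,E\big[(R-v(c)+v(c-W))^+;\ W\le c\big]. \tag{1}$$

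Put $\Delta_n(c,w)=V_n(c)-V_n(c-w)$ for $w\le c$, and $\Delta_n(c,w)=\infty$ for $w>c$. The **critical reward** and the **critical weight** are

$$R_t^c(w)=\Delta_{T-t}(c,w),\qquad W_t^c(r)=\sup\{w\in[0,c]: R_t^c(w)\le r\}.$$

It is optimal to accept an object when $r\ge R_t^c(w)$ (PRK, Section 3).

## 3 General Results

Following PRK, the problem is called *well-behaved* if the following six properties hold:

(i) $EV_t^c$ is concave and non-decreasing in $c$.

(ii) $EV_t^c$ is concave and non-increasing in $t$.

(iii) $W_t^c(r)$ is non-decreasing in $c$.

(iv) $W_t^c(r)$ is non-decreasing in $t$.

(v) $R_t^c(w)$ is non-increasing in $c$.

(vi) $R_t^c(w)$ is non-increasing in $t$.

Theorem 4 of PRK states that the Consistency Condition implies (i)–(vi). By a standard argument, only concavity in the capacity has to be established.

**Lemma 1** *If every $V_n$ is concave, then the problem is well-behaved for every $T$.*

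Let $\mathcal C$ be the set of continuous, concave, non-decreasing real functions on $[0,\infty)$. We say that $B$ *preserves concavity* if it maps $\mathcal C$ into $\mathcal C$. Equivalently, the optimal reward is concave for every horizon and every salvage value in $\mathcal C$ for unused capacity.

## 4 Reward Determined by Weight

A *tariff* is the distribution of a pair $(W,\rho(W))$. Here $W$ has a positive density $f$ on an interval $(0,b)$, with $b\le\infty$, and $\rho$ is positive and locally Lipschitz on $(0,b)$.

**Tangent Condition:** The function $\rho f$ is non-increasing on $(0,b)$, and for almost every $w\in(0,b)$,

$$f(w)\,\rho(w)\ \le\ f(u)\,\big[\rho(w)-(w-u)\rho'(w)\big]\qquad\text{for all } u\in(0,w). \tag{2}$$

**Theorem 1** *Suppose that the distribution of $(W,R)$ is a tariff.*

(a) *If the Tangent Condition holds, then $B$ preserves concavity.*

(b) *If $\rho$ is continuously differentiable and $f$ is continuous on $(0,b)$, then the converse is also true.*

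The bracket in (2) is the tangent to $\rho$ at $w$, evaluated at $u$. If $\rho$ is concave, this tangent is at least $\rho(u)$. Hence a concave tariff satisfies the Tangent Condition exactly when $\rho f$ is non-increasing. The condition also holds whenever $\rho$ and $f$ are both non-increasing.

## 5 Random Weights and Random Rewards

The operator (1) is affine in the distribution of $(W,R)$, so Theorem 1 extends to mixtures.

**Theorem 2** *If the distribution of $(W,R)$ is a mixture of tariffs that satisfy the Tangent Condition, then the problem is well-behaved for every $T$.*

The Consistency Condition is the special case in which every $\rho$ is constant, as is seen by conditioning on $R$. For two broad families, the additional freedom gives a complete answer.

**Theorem 3** *Suppose that one of the following holds:*

(a) *$R=\xi\rho(W)$, where $\rho$ is positive and concave on $(0,\infty)$, and $\xi>0$ is independent of $W$.*

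(b) *$(W,R)$ has a density $f_{WR}$ that is positive on a convex set and zero elsewhere, and $f_{WR}^{-1/2}$ is convex on that set. Every log-concave density is of this kind.*

*Then the problem is well-behaved for every $T$ if and only if $E[R;\,W\le c]$ is a concave function of $c\ge0$.*

Since $V_1(c)=pE[R;\,W\le c]$, in these families the last period alone decides whether the problem is well-behaved. Some assumption such as (a) or (b) is needed for this.

**Proposition** *In general, concavity of $V_1$ does not imply concavity of $V_2$.*

To see this, take $p=1$. Let $W$ have density $2/3$ on $(0,1)$, where $R=1$, and density $1/3$ on $(1,2)$, where $R=2$. Then $V_1(c)=\frac23\min\{c,2\}$. By (1), the slope of $V_2$ jumps from $8/9$ to $10/9$ at $c=1$.

### 5.1 Examples

In the first example $W$ is exponential with mean $\mu$, and $R=a+kW$ with $a>0$ and $k\ge0$. By Theorem 3(a), the problem is well-behaved for every $T$ if and only if $k\mu\le a$. That is, the fixed fee must be at least half of the mean reward. The Consistency Condition holds only for $k=0$.

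In the second example $(W,R)$ is a positively correlated normal pair, conditioned to be positive:

$$f_{WR}(w,r)\ \propto\ \exp\big(-\tfrac12w^2-\tfrac12r^2+\gamma wr-\delta w\big),\qquad w,r>0,\quad 0<\gamma<1.$$

The function $\int rf_{WR}(w,r)\,dr$ is log-concave in $w$, because marginals of log-concave functions are log-concave (Prékopa 1973). It is therefore non-increasing exactly when its derivative at zero is non-positive. By Theorem 3(b), the problem is well-behaved for every $T$ if and only if $\delta\ge\gamma\sqrt{\pi/2}$. The Consistency Condition fails for every $\delta$, since the density increases near $w=0$ when $\gamma r>\delta$.

## 6 Long Horizons

If $V_1$ is not concave, the problem cannot be well-behaved in every period. It is shown next that the six properties nevertheless hold far from the deadline. For a price $q>0$ per unit of weight, let

$$m(q)=p\,E[W;\ R>qW]$$

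be the expected weight per period of the objects that offer more than this price.

**Smoothness Condition:** The weight is bounded by a constant $b$. On an open interval $J\subset(0,\infty)$, the function $m$ has a negative, locally Lipschitz derivative. In addition, one of the following holds:

(a) *Continuous weights.* The pair $(W,R)$ has a bounded density $f_{WR}$ on $\mathbb R^2$, with $\sup_w\int rf_{WR}(w,r)\,dr<\infty$, and for some constant $C$,
$$\iint|f_{WR}(w+d,r)-f_{WR}(w,r)|\,dw\,dr\le C|d|\qquad\text{for all }d.$$

(b) *Integer weights.* Weights and capacities are integers, and $R$ has a bounded conditional density given each value of $W$. For each $q\in J$, the integers $w$ with $P[W=w,\ R>qw]>0$ have greatest common divisor 1.

Let $I=m(J)$, and let $\lambda:I\to J$ be the inverse of $m$. Thus $\lambda(x)$ is the price at which capacity is used at rate $x$, and $\lambda'<0$. For integer weights, $V_n'$ and $V_n''$ denote the first and second backward differences.

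**Theorem 4** *Suppose that the Smoothness Condition holds, and let $K\subset I$ be a compact interval.*

(a) *As $n\to\infty$, uniformly for $c/n\in K$,*

$$V_n'(c)=\lambda(c/n)+O\Big(\frac{\log n}{n}\Big),\qquad V_n''(c)=\frac{\lambda'(c/n)}{n}+O\big(n^{-26/25}\big). \tag{3}$$

*For continuous weights, $V_n'$ is Lipschitz in this range and the second estimate holds almost everywhere.*

(b) *There is an $n_0$, independent of $T$, such that properties (i)–(vi) hold on the region*

$$\mathcal R=\{(t,c):\ T-t\ge n_0,\ \ c/(T-t)\in K\}.$$

*Here only weights up to $b$ are considered: $w\le b$ in (v) and (vi), and $\min\{W_t^c(r),b\}$ replaces $W_t^c(r)$ in (iii) and (iv).*

Part (b) has no error term. Moreover, the optimal policy keeps the state in $\mathcal R$ until shortly before the deadline.

**Corollary 1** *In the setting of Theorem 4, let the initial capacity $c$ satisfy $c/T\in K_0$, where $K_0$ is a compact interval in the interior of $K$. Let $N$ be the number of periods remaining when the optimally controlled state is first outside $\mathcal R$. Then $P[N\ge j]\le Ce^{-j/C}$ for all $j$, with $C$ independent of $T$ and $c$.*

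Thus, along the optimal path, counterintuitive behavior is confined to a final stretch whose expected length stays bounded as $T$ grows.

### 6.1 Examples

In the first example the density is positive and Lipschitz on a rectangle $[w_1,w_2]\times[r_1,r_2]$, with $w_1>0$, and is zero elsewhere. It may have any number of modes. Here $m'(q)=-p\int w^2f_{WR}(w,qw)\,dw$, and the Smoothness Condition holds with $J=(r_1/w_2,\ r_2/w_1)$. Hence $I=(0,pE[W])$, which is the whole range in which capacity is scarce. Since $V_n$ vanishes on $[0,w_1]$, it is not concave on $[0,\infty)$ for any $n\ge1$. Some restriction on the capacity in Theorem 4 is therefore unavoidable.

In the second example $W$ has any bounded integer distribution whose support has greatest common divisor 1. Given $W=w$, the reward is exponential with mean $10w$. Then $m(q)=pE[W]e^{-q/10}$, again $I=(0,pE[W])$, and (3) gives

$$V_n''(c)=-\frac{10}{c}+O(n^{-26/25}).$$

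This covers every truncation of the Poisson example that PRK use, in their Section 6.1, to display non-monotone critical rewards.

## 7 Concluding Remarks

The six conclusions of PRK hold under a strictly weaker condition, and for log-concave densities and concave tariffs they are equivalent to concavity of the one-period reward. Under the Smoothness Condition they hold on the region $\mathcal R$ whatever the shape of the distribution.

Several questions remain. The condition of Theorem 2 is not claimed to be necessary for an arbitrary joint distribution. Theorem 4 does not cover unbounded weights or equal rewards, and no attempt was made to optimize $n_0$ or the exponent $26/25$.

## Appendix: Proofs

### A.1 Proof of Lemma 1

Each $V_n$ is non-decreasing, since capacity may be left unused. Let

$$G_n(c)=V_{n+1}(c)-V_n(c)=p\,E[(R-\Delta_n(c,W))^+].$$

By concavity, $\Delta_n(c,w)$ is non-increasing in $c$, which is (v). Hence $G_n$ is non-decreasing. For $w\le c$ it follows that

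$$\Delta_{n+1}(c,w)-\Delta_n(c,w)=G_n(c)-G_n(c-w)\ge0,$$

which is (vi). Therefore $0\le G_{n+1}\le G_n$, which is (ii). Properties (iii) and (iv) follow from (v) and (vi). ∎

### A.2 Proof of Theorem 1

**Part (a).** Let $v\in\mathcal C$. As in A.1, $Bv-v$ is non-decreasing. Also $0\le Bv(c)-v(c)\le E[R;W\le c]$, so $Bv$ is continuous at zero. It remains to prove concavity.

*Reductions.* Extend $v$ by $-\infty$ to the negative half-line. It is then the infimum of a sequence of non-decreasing affine functions. Take the minimum of the first $i$ of them, mollify it with uniform error at most $1/i$, and subtract $e^{-c}/i$. This gives smooth functions $v_i$ on $\mathbb R$, with $v_i'>0>v_i''$, that converge pointwise to the extended $v$. By dominated convergence, for $c\ge0$,

$$v_i(c)+pE[(R-v_i(c)+v_i(c-W))^+]\ \longrightarrow\ Bv(c).$$

The expectation may also be restricted to $W\le b'$, where $b'<b$, and $b'$ then increased to $b$. It therefore suffices to show that

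$$g(c)=v(c)+p\int_0^{b'}f(w)\,\big(\rho(w)-v(c)+v(c-w)\big)^+dw$$

is concave when $v$ is smooth on $\mathbb R$ with $v'>0>v''$.

*The acceptance boundary.* The bracket in (2) is positive. Letting $u\downarrow0$ gives $w\rho'(w)\le\rho(w)$ almost everywhere, so $\rho(w)/w$ is non-increasing. Since $\rho f$ is bounded below near zero and $f$ is integrable, $\rho(w)/w\to\infty$ as $w\downarrow0$.

The function $[v(c)-v(c-w)]/w=\int_0^1v'(c-zw)\,dz$ is smooth and has a positive derivative in $w$. Hence the integrand of $g$ is positive exactly for $w$ below a point $a(c)\in(0,b']$, and $a$ is locally Lipschitz. Thus

$$g'(c)=v'(c)+p\int_0^{a(c)}f(w)\,[v'(c-w)-v'(c)]\,dw.$$

This is locally Lipschitz, because $f$ is locally bounded on $(0,b)$. It is enough to show that $g''\le0$ almost everywhere.

Let $F$ be the distribution function of $W$. Let $Z$ be the null set consisting of $b'$ and the points where $\rho'$ does not exist, $F'=f$ fails, or (2) fails. A locally Lipschitz function has derivative zero almost everywhere on the preimage of a null set. So for almost every $c$ the derivative $a'(c)$ exists, and either $a'(c)=0$ or $a(c)\notin Z$.

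Fix such a $c$. Write $a=a(c)$, $q=v'(c)$, $s=v'(c-a)$, and $\nu(du)=-v''(c-u)\,du$ on $(0,a)$. Then

$$g''(c)=(1-pF(a))\,v''(c)-p\int f\,d\nu+p\,f(a)(s-q)\,a'(c). \tag{4}$$

If $a'(c)=0$, this is non-positive.

Otherwise let $\sigma=\rho'(a)$. Near $c$ the identity $\rho(a(c))=v(c)-v(c-a(c))$ holds. It gives $s>\rho(a)/a\ge\sigma$ and, on differentiation, $a'(c)=(s-q)/(s-\sigma)$.

*The main inequality.* Put $\ell(u)=1-(a-u)\sigma/\rho(a)$. By (2), $\ell(u)\ge f(a)/f(u)$. The measure $\nu$ has mass $s-q$, and integration by parts gives $\int(a-u)\,\nu(du)=\rho(a)-qa$. Hence

$$\int\ell\,d\nu=s-\sigma-q\Big(1-\frac{a\sigma}{\rho(a)}\Big)\le s-\sigma.$$

By the Cauchy–Schwarz inequality,

$$(s-q)^2\le\int\frac{d\nu}{\ell}\int\ell\,d\nu\le\frac{s-\sigma}{f(a)}\int f\,d\nu.$$

The last two terms of (4) therefore have a non-positive sum, and $g''(c)\le0$.

**Part (b).** Taking $v=0$ shows that $\rho f$ is non-increasing. Next fix $\tau>0$ and take $v(y)=\min\{y-y_0,0\}/\tau$. For $z>0$, as $y_0\to\infty$,

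$$\frac{\tau}{p}\,Bv(y_0+z)\ \longrightarrow\ E\big[(\tau R-(W-z)^+)^+\big]=E[(z-W+\tau R)^+]-E[(z-W)^+].$$

The limit is concave in $z$. Taking second derivatives in the sense of measures gives

$$P[W-\tau R\in D]\le P[W\in D]\qquad\text{for Borel sets }D\subset(0,\infty).$$

Given $0<u<w<b$, choose $\tau=(w-u)/\rho(w)$. The map $y\mapsto y-\tau\rho(y)$ sends $[w-\varepsilon,w+\varepsilon]$ onto an interval $D$ that contains $u$ and has length $2\varepsilon|1-\tau\rho'(w)|+o(\varepsilon)$. Letting $\varepsilon\downarrow0$ gives

$$f(w)\le f(u)\,\big|1-(w-u)\rho'(w)/\rho(w)\big|.$$

The expression between the bars does not vanish for $u\in(0,w)$, and it tends to 1 as $u\uparrow w$. It is therefore positive, and (2) follows. ∎

### A.3 Proofs of Theorems 2 and 3

For a mixture, $B$ is the average of the operators of the components, almost all of which have finite mean reward. Each of these preserves concavity by Theorem 1. Continuity of $Bv$ at zero holds as in A.2. Hence $V_n\in\mathcal C$ for all $n$, and Lemma 1 gives Theorem 2.

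In Theorem 3, necessity is property (i) at $t=T$. For sufficiency, suppose that $E[R;W\le c]$ is concave. It is continuous at zero, so it equals $\int_0^cg(w)\,dw$ for a non-increasing function $g\ge0$.

In case (a), $W$ has the density $g/(E[\xi]\rho)$. Given $\xi$, the pair $(W,R)$ therefore follows a concave tariff that satisfies the Tangent Condition. Theorem 2 applies.

In case (b), the following form of the inequality of Borell (1975) and Brascamp and Lieb (1976) is used. Let $g_0,g_1,g_*$ be non-negative measurable functions on $\mathbb R$, and let $0<s<1$. If

$$\frac1{g_*((1-s)r_0+sr_1)}\le\frac{1-s}{g_0(r_0)}+\frac{s}{g_1(r_1)}\quad\text{whenever }g_0(r_0)g_1(r_1)>0,$$

then $\int g_*\ge\min\{\int g_0,\int g_1\}$.

For $w>0$ and $x\ge0$ define

$$\Psi(w,x)=\int_x^\infty rf_{WR}(w,r)\,dr.$$

The function $1/(rf_{WR})=(f_{WR}^{-1/2})^2/r$ is convex where it is finite, because $z^2/r$ is jointly convex and is increasing in $z\ge0$. Apply the inequality to the functions $r\mapsto rf_{WR}(w,r)1\{r>x\}$, at two points $(w,x)$ and at a convex combination of them. It shows that each set $\{\Psi>\theta\}$, $\theta>0$, is convex.

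Since $\Psi(w,0)=g(w)$ almost everywhere, the projection of this set on the $w$-axis has interior $(0,b_\theta)$, possibly empty. On that interval the upper boundary

$$\rho_\theta(w)=\sup\{x:\Psi(w,x)>\theta\}$$

is positive and concave. It is finite almost everywhere, and hence everywhere by concavity.

For almost every $w$ and all $x\ge0$, the set of $\theta$ with $w<b_\theta$ and $\rho_\theta(w)>x$ has measure $\Psi(w,x)$. So $\theta\mapsto\rho_\theta(w)$ carries Lebesgue measure to $rf_{WR}(w,r)\,dr$. For every Borel function $\psi\ge0$, therefore,

$$E[\psi(W,R)]=\int_0^\infty\!\int_0^{b_\theta}\psi(w,\rho_\theta(w))\,\frac{dw}{\rho_\theta(w)}\,d\theta.$$

Taking $\psi=1$ shows that $1/\rho_\theta$ is integrable for almost every $\theta$. The formula thus represents $(W,R)$ as a mixture of concave tariffs with weight densities proportional to $1/\rho_\theta$. For each of them $\rho f$ is constant, and Theorem 2 applies. ∎

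### A.4 Proofs of Theorem 4 and Corollary 1

Three known tools are used. Step 3 is the reoptimization argument of Lueker (1998) and Jasin and Kumar (2012). The martingale property of marginal values, in Step 1, is familiar in revenue management (Akan and Ata 2009). Step 4 uses the coupling of Mineka (1973); couplings were used to prove regularity for other dynamic programs by Luiro and Parviainen (2018). The central new step is Step 5, where $n$ times the error in the marginal value is shown to be nearly a martingale.

*Conventions.* An estimate $O(\cdot)$ at a state $(n,c)$ is asserted for large $n$, uniformly for $c/n$ in each compact subset of $I$. Constants $C$ may depend on that subset and on the distribution. A state within $o(n)$ of $(n,c)$ has its ratio in a slightly larger compact set, so estimates already proved apply to it. For integer weights, integrals over $w$ are sums. Note that $\lambda'=1/m'(\lambda)$ is locally Lipschitz.

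Let $\varphi$ be $p$ times the joint density, and put

$$H(w,z)=\int_z^\infty\varphi(w,r)\,dr,\qquad M_n=V_n'.$$

The function $H$ is bounded, and it is Lipschitz in $z$ uniformly in $w$. Also $m(q)=\int wH(w,qw)\,dw$.

**Step 1. A recursion for the marginal value.**

For continuous weights let $k_{n,c}(w)=H(w,\Delta_n(c,w))$. For integer weights let $k_{n,c}(w)$ be the average of $H(w,z)$ over $z$ between $\Delta_n(c-1,w)$ and $\Delta_n(c,w)$. Let $\alpha_{n,c}=\int k_{n,c}\le1$. We claim that $0\le M_n\le Cn$ and that, for $c>b$,

$$M_{n+1}(c)=(1-\alpha_{n,c})M_n(c)+\int k_{n,c}(w)M_n(c-w)\,dw. \tag{5}$$

The derivative of $\int(r-z)^+\varphi(w,r)\,dr$ in $z$ is $-H(w,z)$. For integer weights, (5) follows by differencing (1), and $M_n\le nE[R]$.

For continuous weights, write $V_{n+1}(c)$ as the expected value of the better feasible action. The objects that fit at $c+d$ but not at $c$ carry expected reward at most $Cd$. So each period adds at most $C$ to the Lipschitz constant of $V_n$. By induction and dominated convergence in (1), $V_n$ is differentiable at every $c>b$, and (5) holds.

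Define the *auxiliary chain* as follows. With $j$ periods and capacity $Y_j=y$ remaining, subtract a weight $A_j$ that has density $k_{j-1,y}$ on $(0,b]$ and is zero with the remaining probability. By (5), $M_j(Y_j)$ is a martingale as $j$ decreases, as long as $Y_j>2b$.

The rest of this step concerns continuous weights. Let $k(w)=H(w,\delta(w))$, where $\delta$ is non-decreasing. Then

$$\int|k(w+d)-k(w)|\,dw\le C|d|,\qquad\Big|\int k\,\psi'\,dw\Big|\le C\sup_{[0,b]}|\psi| \tag{6}$$

for every $d$ and every Lipschitz $\psi$, with $C$ independent of $\delta$. Indeed, for $d>0$ the function $k(w+d)-k(w)$ has integral zero, and its positive part is at most $\int|\varphi(w+d,r)-\varphi(w,r)|\,dr$. This proves the first bound. The second follows by moving a difference quotient from $\psi$ to $k$.

By (6) and the bound on $M_n$, both $\|k_{n,c+d}(\cdot+d)-k_{n,c}\|_1$ and $|\alpha_{n,c+d}-\alpha_{n,c}|$ are at most $C(n+1)|d|$. By (5), the Lipschitz constant of $M_{n+1}$ on $(b,\infty)$ therefore exceeds that of $M_n$ by at most $Cn^2$. Hence $|M_n'|\le Cn^3$ there.

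The difference quotients of $k_{n,c}(w)$ in $c$ have upper limit at most $C|M_n(c)-M_n(c-w)|$ in absolute value. Differentiating (5) thus gives, for almost every $c>2b$,

$$M_{n+1}'(c)=(1-\alpha_{n,c})M_n'(c)+\int k_{n,c}(w)M_n'(c-w)\,dw+O\Big(\sup_{0\le w\le b}|M_n(c-w)-M_n(c)|^2\Big). \tag{7}$$

**Step 2. Stability of the capacity per period.**

Consider any process $Y_{i-1}=Y_i-A_i$ with $0\le A_i\le b$, and put $X_i=Y_i/i$. Then

$$X_{i-1}-X_i=\frac{X_i-A_i}{i-1}. \tag{8}$$

Let $K_1$ and $K_2$ be compact intervals in $I$, with $K_1$ in the interior of $K_2$, and let $X_n\in K_1$. Suppose that $E[A_i\mid\text{past}]=X_i+O(i^{-1/5})$ for $i>j$, until $X$ leaves $K_2$. Then

$$P[X_i\notin K_2\text{ for some } j\le i\le n]\le Ce^{-j/C}. \tag{9}$$

To prove this, stop $X$ when it leaves $K_2$. The conditional means of its increments have absolute sum $O(j^{-1/5})$. The centered increments are $O(1/i)$, and $\sum_{i>j}i^{-2}\le1/j$. The maximal form of the Azuma–Hoeffding inequality gives (9) for large $j$. Enlarging $C$ covers the remaining $j$.

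**Step 3. A rough estimate of the value.**

Let $h(q)=pE[(R-qW)^+]$, so that $h'=-m$. For $x\in I$ put

$$\Phi(x)=x\lambda(x)+h(\lambda(x))=pE[R;\ R>\lambda(x)W].$$

Then $\Phi'=\lambda$. We show that

$$V_n(c)\ge n\Phi(c/n)-O(\log^2n). \tag{10}$$

Let $j_0=\lceil\log^2n\rceil$. With $j>j_0$ periods remaining, accept an object if $R>\lambda(X_j)W$. Stop accepting when $X$ leaves $K_2$ or $j$ reaches $j_0$. This policy is feasible for large $n$, since $Y_j>b$ before it stops.

By (8), the stopped process $\bar X_j$ is a martingale with $E(\bar X_j-c/n)^2\le C/j$. Hence $E\Phi(\bar X_j)\ge\Phi(c/n)-C/j$. Before the stop, the conditional expected reward in a period is $\Phi(X_j)$. By (9), the probability of leaving $K_2$ is $O(1/n)$. Summing over $j>j_0$ gives (10).

**Step 4. A first estimate of the marginal value.**

Let $e_n(c)=M_n(c)-\lambda(c/n)$. We show that

$$\Delta_n(c,w)=\lambda(c/n)\,w+O(n^{-1/5})\quad(0\le w\le b),\qquad e_n(c)=O(n^{-1/5}). \tag{11}$$

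*The coupling.* The *$d$-overlap* of a distribution $\pi$ is the mass of the minimum of $\pi$ and its translate by $d\ne0$. If it is at least $2\theta$, there is a measure $\nu$ of mass $\theta$ such that $\nu$ and its translate by $d$ are both at most $\pi/2$. Give each of the pairs $(w,w+d)$ and $(w+d,w)$ the measure $\nu(dw)$, and put the remaining mass on the diagonal. This yields $(A,A')$, with both marginals $\pi$, such that $A-A'$ equals $d$ or $-d$ with probability $\theta$ each, and is zero otherwise. A random walk with these steps, started at $d$, avoids zero for $L$ steps with probability $O(L^{-1/2})$.

Let $\pi_q$ be the distribution of the weight loaded in one period by the rule "accept if $R>qW$". For $q$ in a compact subset of $J$, there are $\theta>0$ and a bounded symmetric set $\mathcal D$ with two properties:

- The $d$-overlap of $\pi_q$ is at least $4\theta$ for every $d\in\mathcal D$.
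- Every $w\in[0,b]$ (an integer, for integer weights) is a sum of a bounded number of elements of $\mathcal D$.

For continuous weights, take all sufficiently small $d\neq0$. The density $H(w,qw)$ has mass at least $m(q)/b$ and satisfies (6).

For integer weights, take all $\pm w$ with $H(w,q^*w)>0$, where $q^*$ is the largest price considered. These generate the integers. The $w$-overlap is at least $\min\{\pi_q(0),H(w,q^*w)\}$. Here $\pi_q(0)\ge(pE[W]-m(q))/b$, which is bounded below because $m$ is strictly decreasing on $J$.

*Losses.* Fix $(n,c)$, and let $q=\lambda(c/n)$ and $L=\lfloor\sqrt n\rfloor$. Define

$$U_j(y)=qy+jh(q)-V_j(y).$$

Since $R\le qW+(R-qW)^+$, we have $U_j\ge0$. The function $x\mapsto qx+h(q)$ is the tangent to $\Phi$ at $c/n$. So (10) gives $U_j(y)=O(\log^2n)$ at all states within $O(L)$ of $(n,c)$.

For a set $S$ of pairs $(w,r)$ to be accepted, define its loss as

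$$\ell(S)=h(q)-pE[R-qW;\ (W,R)\in S].$$

If $A$ denotes the weight loaded under $S$, then for $y>b$ the recursion (1) reads

$$U_j(y)=\min_S\big\{\ell(S)+E\,U_{j-1}(y-A)\big\}. \tag{12}$$

The loss is the expectation of $p|R-qW|$ over the event that $S$ and the price rule disagree. Since $P[|R-qW|\le\varepsilon]\le C\varepsilon$, they disagree in a given period with probability at most $C\varepsilon+\ell(S)/\varepsilon$. So there is an $\eta>0$ such that, if $\ell(S)\le\eta$, the distribution of $A$ is within $\theta$ of $\pi_q$ in total variation. Its $d$-overlap is then at least $2\theta$ for all $d\in\mathcal D$.

Run the optimal capacity process $Y$ from $(n,c)$ for $L$ periods. Call a period *good* if its acceptance set has loss at most $\eta$. This is known at the start of the period. By (12), the expected total loss is at most $U_n(c)$. Hence the probability of fewer than $L/2$ good periods is $O(\log^2n/L)$.

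*Comparison of two capacities.* Fix $d\in\mathcal D$. Start a second process $Y'$ at $c+d$, and let it use in each period the acceptance set chosen by $Y$. In good periods, until the processes meet, couple the two loaded weights as above. In all other periods make them equal.

In successive good periods the difference $Y'-Y$ takes the steps of the random walk described above. So the processes fail to meet with probability $O(\log^2n/L+L^{-1/2})=O(n^{-1/4})$. The acceptance sets are optimal for $Y$ and feasible for $Y'$, and their losses cancel in (12). Therefore

$$U_n(c+d)-U_n(c)\le E\big[U_{n-L}(Y'_{n-L})-U_{n-L}(Y_{n-L})\big]\le Cn^{-1/4}\log^2n.$$

Apply this also at $c+d$ with the shift $-d$, which changes the price by $O(1/n)$. It follows that $V_n(c+d)-V_n(c)=qd+O(n^{-1/5})$. Adding a bounded number of shifts proves the first part of (11). Consequently,

$$k_{n,c}(w)=H(w,\lambda(c/n)w)+O(n^{-1/5}), \tag{13}$$

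and $\alpha_{n,c}$ is bounded away from zero. The first part of (11) and (13) show that (9) applies to the optimal process and to the auxiliary chain.

For integer weights, the second part of (11) is the case $w=1$. For continuous weights, apply (6) with $\psi(w)=\Delta_j(c,w)-qw$. Then (5) gives

$$M_{j+1}(c)-q=(1-\alpha_{j,c})(M_j(c)-q)+O(n^{-1/5}),\qquad n-L\le j<n.$$

The initial term is $O(n)$ and is damped by a factor $e^{-L/C}$. Iteration completes the proof of (11).

**Step 5. Improving the estimate.**

Let

$$\omega_n(c)=\sup_{0\le w\le b}|e_n(c-w)-e_n(c)|.$$

*An approximate martingale.* Consider one step of the auxiliary chain from $(j,y)$, and put $x=y/j$ and $e=e_j(y)$. The number $M_j(y)$ is an average of values of $M_{j-1}$ on $[y-b,y]$, by (5). So is $\Delta_{j-1}(y,w)/w$ and, for integer weights, $\Delta_{j-1}(y-1,w)/w$. These numbers therefore differ by $O(\omega_{j-1}(y)+1/j)$. Since $H$ is Lipschitz in $z$,

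$$E A_j=m(M_j(y))+O\big(\omega_{j-1}(y)+1/j\big)=x+\frac{e}{\lambda'(x)}+O\big(e^2+\omega_{j-1}(y)+1/j\big).$$

By (5) and (8),

$$E\,M_{j-1}(Y_{j-1})=\lambda(x)+e,\qquad E\,\lambda(X_{j-1})=\lambda(x)+\lambda'(x)\frac{x-EA_j}{j-1}+O(j^{-2}).$$

Subtracting, and multiplying by $j-1$, gives

$$E\big[(j-1)\,e_{j-1}(Y_{j-1})\big]=j\,e_j(y)+O\big(e_j(y)^2+\omega_{j-1}(y)+1/j\big). \tag{14}$$

Call $\beta\in[1/5,1)$ *admissible* if $e_n(c)=O(n^{-\beta})$ on every compact subset of $I$. By (11), $1/5$ is admissible.

*The oscillation is smaller than the error.* We claim that if $\beta$ is admissible, then

$$\omega_n(c)=O(n^{-\beta-1/20}). \tag{15}$$

Let $L'=\lfloor n^{1/10}\rfloor$ and $q=\lambda(c/n)$. Run the auxiliary chain for $L'$ steps from $(n,y)$, where $y\in[c-b,c]$. By (14), each step changes the expectation of $e_j(Y_j)$ by $O(n^{-1-\beta})$. Thus

$$e_n(y)=E\,e_{n-L'}(Y_{n-L'})+O(L'n^{-1-\beta}). \tag{16}$$

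By (13), the distribution of $Y_{n-L'}$ is within $O(L'n^{-1/5})=O(n^{-1/10})$, in total variation, of that of $y-\Sigma$. Here $\Sigma$ is a sum of $L'$ independent variables with distribution $\pi_q$.

By the coupling of Step 4, translating $\Sigma$ by $d\in\mathcal D$ changes its distribution by $O(L'^{-1/2})=O(n^{-1/20})$. The triangle inequality extends this to every translation by a weight $w\le b$. So the terminal distributions for the starting points $c$ and $c-w$ differ by $O(n^{-1/20})$. Since $e_{n-L'}=O(n^{-\beta})$ at all reachable states, (16) gives (15).

*Iteration.* Let $\beta$ be admissible. Run the auxiliary chain from $(n,c)$ until $j_0=\lceil\log^2n\rceil$ periods remain or $X$ leaves $K_2$, and sum (14) up to this stopping time. Before the stop, (15) applies and $e_j^2=O(j^{-\beta-1/20})$. On leaving $K_2$, use (9) and the bound $j|e_j|\le Cn^2$ from Step 1. This yields

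$$n|e_n(c)|\le Cj_0^{1-\beta}+C\sum_{j\le n}\big(j^{-\beta-1/20}+j^{-1}\big)+Cn^2e^{-j_0/C}. \tag{17}$$

Hence every $\beta'<1$ with $\beta\le\beta'\le\beta+1/20$ is admissible. After finitely many repetitions, $\beta=99/100$ is admissible. With this value, (17) and (15) give

$$e_n(c)=O\Big(\frac{\log n}{n}\Big),\qquad\omega_n(c)=O(n^{-26/25}). \tag{18}$$

This proves the first estimate in (3).

**Step 6. The second derivative.**

Let $\kappa=\lambda'(c/n)/n$ and $L=\lfloor\sqrt n\rfloor$. For $n-L\le j\le n$ and $0\le w\le b$,

$$\lambda(c/j)-\lambda((c-w)/j)=\kappa w+O(n^{-3/2}).$$

By (18), therefore,

$$\psi_j(w):=M_j(c)-M_j(c-w)-\kappa w=O(n^{-26/25}).$$

For integer weights, the case $j=n$, $w=1$ is the second estimate in (3).

For continuous weights, apply (6) to $\psi_j$ and substitute in (7), whose last term is now $O(n^{-2})$. For almost every $c$,

$$M_{j+1}'(c)-\kappa=(1-\alpha_{j,c})(M_j'(c)-\kappa)+O(n^{-26/25}),\qquad n-L\le j<n.$$

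The initial term is $O(n^3)$ and is damped by a factor $e^{-L/C}$. Iteration completes the proof of Theorem 4(a).

**Step 7. Conclusion.**

Choose a compact interval $K^+\subset I$ whose interior contains $K$. On $K^+$ the derivative $\lambda'$ is bounded above by a negative constant. By (3), $V_n$ is strictly concave on $nK^+$ for all large $n$.

For $w\le b$, each implication in the proof of Lemma 1 involves only adjacent horizons and capacities within $b$ of those considered. The distance from $nK$ to the complement of $nK^+$ grows linearly in $n$. That proof therefore gives (i)–(vi) on $\mathcal R$ when $n_0$ is large, which is Theorem 4(b).

For Corollary 1, apply (9) to the optimal process, with $K_1=K_0$ and with $K_2$ in the interior of $K$. In period $t=T-j+1$, the condition $Y_j/j\in K_2$ implies $(t,Y_j)\in\mathcal R$ for all sufficiently large $j$. The bound on $P[N\ge j]$ follows. ∎
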